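# Sawtooth Bidding between Independent Regret-Minimizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of two multiplicative-weights agents with equal values in a two-slot generalized first-price auction. The agents randomize independently, and each learns from its own feedback, which may be bandit feedback. We assume that the ratio $\alpha$ of click-through rates is at most $1/2$ and that the agents use a fine grid of undominated bids. We also assume nearly equal learning rates and initial weights near a common vector outside a null set. Up to an error that vanishes with the grid step, the bids then follow an explicit sawtooth, in which each cycle is $1/\alpha$ times as long as the previous one. Neither the empirical distribution of bids nor the average revenue converges. In this setting, this answers a question of Kolumbus and Nisan. For $\alpha=1/2$ and any two values, we also show that the distribution they predicted cannot be the fine-grid limit of full-feedback Hedge.

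## 1 Introduction

Two advertisers compete repeatedly for two ad slots, and each delegates the bidding to a regret-minimizing agent. The higher bid gets the top slot, whose click-through rate is $1$. The lower bid gets the bottom slot, whose rate is $\alpha$. Ties are broken at random, and each advertiser pays its own bid per click. What do the advertisers and the auctioneer earn in the long run?

Kolumbus and Nisan [15] studied this generalized first-price (GFP) auction with $\alpha=1/2$. Their simulated agents raise their bids together, drop to zero, and start again. For values $v\ge w$ they predicted a *nearly diagonal* long-run distribution. In it, the high agent's bid $x$ has distribution function $x/(w-x)$ on $[0,w/2]$, and the low agent bids $x$ with probability $w/v$ and $0$ otherwise. They left a rigorous derivation of the selected distribution as an open problem.

We solve the dynamics for equal values, under the assumptions stated below, and find that no single distribution is selected. Instead, the empirical distribution travels around an explicit closed curve.

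### 1.1 The Sawtooth

Let both values be $1$, and put $\lambda=1/\alpha$. Every bid of at least $1-\alpha$ is weakly dominated by $0$. We let the agents use the bids $0,\epsilon,\dots,(n-1)\epsilon$, where $\epsilon=(1-\alpha)/n$.

A *sawtooth* is a function of the form
$$Z(t)=\sqrt{(1+\lambda)\,t/t_k-\lambda}\qquad (t_k\le t<t_{k+1}),$$
where $t_k=t_0\lambda^k$ for $k\in\mathbb Z$ and $t_0>0$. In each cycle it rises from $1$ to $\lambda$.

**Definition 1.** A sequence of $T$ auctions *follows a sawtooth up to $\delta$* if, for some sawtooth $Z$:

1. In all but $\delta T$ rounds $t$, both bids are within $\delta$ of $1-1/Z(t)$.
2. For $\delta T\le t\le T$, each agent's empirical distribution function after $t$ rounds is uniformly within $\delta$ of
$$x\mapsto\frac{(z^2-1)/(\lambda-1)+\min(z,Z(t))^2-1}{Z(t)^2+\lambda},\qquad z=\frac1{1-x},\quad 0\le x\le1-\alpha.$$
3. For $\delta T\le t\le T$, each agent's average utility after $t$ rounds is within $\delta$ of $(1+\alpha)Z(t)/(Z(t)^2+\lambda)$.

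Our multiplicative-weights agents, defined in Section 3, include Hedge and the linear update rule run on realized bids. They also include EXP3 with suitable exploration, where an agent observes only its own payoff. The learning rate may be any $\eta=\eta(T)$ with $\eta\to0$ and $\eta T\to\infty$.

**Theorem 1.** *Let $0<\alpha\le1/2$, $0<\delta<1$ and $n\ge n_0(\alpha,\delta)$. For almost every $\theta\in\mathbb R^n$ there is $r>0$ with the following property. Suppose that two multiplicative-weights agents have initial log-weights within $r$ of $\theta$, and that the ratio of their learning rates is a constant within $r$ of $1$. Then, with probability tending to $1$ as $T\to\infty$, the auctions follow a sawtooth up to $\delta$.*

Welfare is always $1+\alpha$. So, up to $O(\delta)$, the average revenue oscillates between its Nash value $1-\alpha$ and the lower value $(1+\alpha)(1-\sqrt\alpha)$.

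For $\alpha=1/2$, each cycle lasts as long as all the earlier cycles together. The bid during a cycle is
$$1-\frac{1}{\sqrt{3t/t_k-2}},$$
and each agent's average utility oscillates between $1/2$ and $3\sqrt2/8\approx0.530$. The mean of this quantity over a cycle, in logarithmic time, is
$$\frac3{\ln2}\int_1^2\frac{z^2\,dz}{(z^2+2)^2}\approx0.5200.$$
The prediction in [15] is $\frac34\ln2\approx0.5199$, which helps to explain its good fit to simulations.

### 1.2 Stability

The main difficulty is that the agents have different histories. Each responds to the other's bids, so they may overtake each other and skip bids. We must control these discrepancies over an unbounded number of cycles. The argument that does so applies to all mean-based algorithms [6].

Arrange the bids in a cycle, with $0$ following the highest bid. For each agent, a bid has a loss in hindsight: the amount by which its cumulative utility trails that of the best bid. The *margin* is the smallest total loss of two bids, one for each agent, that are neither equal nor adjacent.

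**Theorem 2.** *Let $\alpha,\delta,n$ be as in Theorem 1, and let $b>0$. There is $K$ such that, for any two mean-based agents, the following holds with probability tending to $1$. If the margin is at least $bt$ in every round $t\in[\delta T/K,\delta T]$, then the $T$ auctions follow a sawtooth up to $\delta$.*

### 1.3 General Values

Theorem 1 covers weights arbitrarily close to uniform, but we do not know whether exactly uniform weights lie in its exceptional set. We also do not determine the dynamics for unequal values. In both cases we can still rule out the predicted limit.

Following [15], the dynamics *converge to* a distribution if, for every $\delta>0$, with probability tending to $1$, the empirical distribution is within $\delta$ of it throughout $[\delta T,T]$.

**Theorem 3.** *Let $\alpha=1/2$ and $v\ge w>0$. Let each agent run Hedge on the opponent's realized bids, from any fixed positive weights, over all multiples of $\epsilon$ up to its value. Suppose that along a sequence $\epsilon\to0$ the dynamics converge to distributions $\Pi_\epsilon$. Then $\Pi_\epsilon$ does not converge weakly to the nearly diagonal distribution predicted in [15].*

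## 2 Further Related Work

Edelman and Ostrovsky [10] documented sawtooth bids in GFP auction data. For single-item first-price auctions, convergence results are known for mean-based agents [9, 15] and for gradient ascent [1].

If $1-x$ is read as a price, the equal-value auction is the duopoly case of Varian's model of sales [17], so Theorems 1 and 2 apply to that game too. Hopkins and Seymour [14] and Lahkar [16] proved that dispersed price equilibria can be unstable under learning. Lahkar also proved the existence of a limit cycle in a special case, and Cason, Friedman and Hopkins [7] observed price cycles experimentally.

Cycles of time averages are known as Shapley polygons [11]. Benaïm, Hofbauer and Hopkins [3] studied them in monocyclic games and proposed them as an explanation of price-dispersion data. Biggar and Papadimitriou [5] study their computation. To our knowledge, these works neither identify the cycle on fine price grids nor show that two separately learning agents reach it.

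We use several known ideas. The passage from learning algorithms to continuous fictitious play is standard [4, 13]. The positivity behind Lemma 3 is the positive definiteness exploited in [3, 14]. Volume expansion was used by Cheung and Piliouras [8] to force nearly pure play in zero-sum games. Theorem 3 uses the fact that Hedge does not outperform the best fixed action [12].

## 3 Preliminaries

Until Section 7 both values are $1$ and $\lambda\ge2$. Unless stated otherwise, constants depend only on $\alpha$.

**The auction.** Put $c=1/(\lambda-1)$ and $\kappa=c+1/2$, so that $c+1=\lambda c$. We call the bid $j\epsilon$ *site* $j$. The sites form the cycle $\mathbb Z_n$, and *edge* $j$ joins sites $j$ and $j+1$. For $0\le j<n$ let
$$a_j=1-j\epsilon,\qquad z_j=1/a_j,\qquad r_j=1-\epsilon z_j,$$
and extend these sequences periodically. Define $\hat z_0=1$ and $\hat z_{j+1}=\hat z_j/r_j$ for $j\in\mathbb Z$. Then $\hat z_j=z_j$ for $0\le j<n$, and $\hat z_{j+n}=\lambda\hat z_j$.

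Let $H$ be the unit step function, with $H(0)=1/2$. After division by $1-\alpha$, the expected utility of site $j$ against site $k$ is
$$A_{jk}=a_j\big(c+H(j-k)\big)\qquad(0\le j,k<n).$$
Since $(c+1)\alpha=c$, dropping from the top bid to zero acts like outbidding. Precisely, for all integers with $|j-k|\le n/2$, reading the indices of $A$ modulo $n$,
$$A_{jk}=a_k\big(c+H(j-k)+O(|j-k|/n)\big).\tag{1}$$

**The agents.** Write $-i$ for the opponent of $i$, and let $\pi(Y)_j=e^{Y_j}/\sum_ke^{Y_k}$. The learning rates are $\eta_1=\eta$ and $\eta_2=\beta\eta$. A *multiplicative-weights agent* starts from fixed log-weights $Y^i_0$. In round $t$ it draws its bid from a distribution $\nu^i_t$, independently of the opponent given the past, and sets $Y^i_{t+1}=Y^i_t+\eta_i\hat u^i_t$. We require that, uniformly as $T\to\infty$,
$$\nu^i_t=\pi(Y^i_t)+o(1),\qquad \mathbb E[\hat u^i_t\mid\text{past}]=A\nu_t^{-i}+o(1),\qquad \eta\,\mathbb E[|\hat u^i_t|^2\mid\text{past}]=o(1).$$
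Hedge and the linear rule satisfy these conditions. So does EXP3 [2] with exploration rate $\xi\to0$ and $\eta/\xi\to0$.

An agent is *mean-based* if, for some $\xi_T\to0$, it plays any bid whose loss in hindsight exceeds $\xi_TT$ with probability at most $\xi_T$.

**Definition 2.** A *path* is a pair of Lipschitz functions $X^1,X^2$ from $[0,1]$ or $[0,\infty)$ to $\mathbb R^n$, starting at $0$, with the following property. For almost every $t$, $\dot X^i(t)$ is a probability vector supported on the maximizers of $U^i(t)=AX^{-i}(t)$.

We call these maximizers *best replies*. We write $m^i=\max_jU^i_j$ and call $h^i_j=2(m^i-U^i_j)$ the *slack* of site $j$. Note that $ct\le m^i(t)\le(c+1)t$. Almost everywhere, $\dot m^i=(A\dot X^{-i})_j$ for every best reply $j$. Rescalings $X(st)/s$ of paths are paths, and so are uniform limits of paths.

Direct substitution gives, on every edge of the cycle,
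$$h^i_{j+1}=r_jh^i_j+2\epsilon z_jm^i-\varphi^i_j,\qquad\text{where}\quad \varphi^i_j=r_ja_jX^{-i}_j+a_{j+1}X^{-i}_{j+1}.\tag{2}$$
We call $\varphi^i_j$ the *load* of edge $j$. It grows only while the opponent bids at an endpoint of that edge.

Up to a constant factor, the margin is
$$\sigma(U^1,U^2)=\min\{h^1_j+h^2_k:\ j,k\text{ are at cyclic distance at least }2\}.$$
This is a continuous, positively homogeneous function of $U=(U^1,U^2)$.

**Definition 3.** A path is *paired* if, at almost every time, each player plays a single site $J^i$, and $J^1,J^2$ are equal or adjacent. It is *locked* if $\sigma(U(t))>0$ for all $t>0$.

The initial phase of learning is described by
$$\dot Y^1=A\pi(Y^2),\qquad\dot Y^2=\beta A\pi(Y^1).\tag{3}$$

**Lemma 1.** *Fix $n$ and two multiplicative-weights agents. There are events $\mathcal G_T$ of probability tending to $1$ such that, for any choice of outcomes in $\mathcal G_T$:*

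*(a) $Y_{\lfloor s/\eta\rfloor}$ converges to the solution of (3), uniformly for bounded $s$.*

*(b) If $t_T\le T$ and $\eta t_T\to\infty$, then along a subsequence the bid counts at round $\lfloor st_T\rfloor$, divided by $t_T$, converge uniformly on $[0,1]$ to a path. Moreover, $Y^i_{\lfloor st_T\rfloor}/(\eta_it_T)\to U^i(s)$ uniformly.*

*Part (b) also holds for solutions of (3) rescaled by times tending to infinity, with counts $\int\pi(Y^i)$, provided that the initial values, $\beta$ and $1/\beta$ stay bounded. Its statement about counts holds for mean-based agents with $t_T=T$.*

*Proof.* The martingale parts of $Y^i_t$, and of $\eta$ times the counts, have second moments $o(1)\eta t$. By Doob's inequality on dyadic ranges of $\eta t$, they are $o(1)(1+\eta t)$ for all $t$ simultaneously, with probability tending to $1$. Let $\mathcal G_T$ be this event. Part (a) follows from Gronwall's inequality.

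The limits in (b) exist by Arzelà–Ascoli. If a site has positive slack at time $s$ in the limit, its probability tends to zero uniformly near $s$. Its limiting count is therefore constant near $s$, so the limit is a path. The last two assertions follow in the same way. ∎

## 4 Paired Paths

We first show that on a fine grid every paired path is close to a sawtooth. The proof derives a quadratic conservation law, which forces equality in the Cauchy–Schwarz inequality. For $z\in[1,\lambda]$, put $F^i_t(z)=\sum_{j=0}^{n-1}X^i_j(t)H(z-z_j)$.

**Proposition 1.** *Every sequence of paired paths on $[0,1]$ with $n\to\infty$ has a subsequence along which, for some sawtooth $Z=Z(t)$ and both $i$, uniformly,*
$$F^i_t(z)\to t\,\frac{c(z^2-1)+\min(z,Z)^2-1}{Z^2+\lambda},\qquad m^i(t)\to\frac{2\kappa tZ}{Z^2+\lambda}.\tag{4}$$

*Proof.* *Step 1: Compactness.* Consider the times up to $t$ at which player $i$ plays $j$ and the opponent plays $j$ or $j+1$. During these times $\varphi^i_j$ grows at rate at least $\alpha$. At each of them $h^i_j=0$, so (2) gives $\varphi^i_j\le2\epsilon z_jm^i$. Their total length is thus $O(\epsilon t)$. Almost every time is of this form for some $i$ and $j$, and hence
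$$X^i_j(t)=O(\epsilon t).\tag{5}$$

The difference $F^1_t(z)-F^2_t(z)$ changes only while some player is at site $0$ or at a site next to $z$. So this difference is $O(\epsilon t)$, and so is $m^1-m^2$.

Pass to common uniform limits $F_t(z)$ and $m(t)$. They are Lipschitz in $t$, and $F_t$ is Lipschitz in $z$ by (5). Put $f_t=\partial_zF_t$, so that $\int_1^\lambda f_t=t$. Define
$$g^i_t(z)=m^i(t)z-ct-F^{-i}_t(z).$$
Since $g^i_t(z_j)=z_jh^i_j/2$, the common limit $g_t$ is nonnegative and has a zero.

*Step 2: The conservation law.* We claim that
$$\int_1^\lambda f_t(z)^2\,\frac{dz}z=\frac{m(t)^2}\kappa.\tag{6}$$
Divide $[1,\lambda]$ into intervals of equal length $\ell$. Discard the times at which some $z_{J^i}$ is within $\lambda^2\epsilon$ of an endpoint. By (5), their total length tends to zero for fixed $\ell$. At the remaining times both players are inside the same interval. Writing a bar for the average over the two players, we then have $\frac d{dt}\bar m=\kappa/z_{J^1}+O(\epsilon)$.

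Fix an interval $I=[x,x']$, and let $\chi$ indicate that the players are in $I$. Let $y^i$ minimize $g^i_t$ among the points $z_j\in I$, taking $y^i=z_{J^i}$ when $\chi=1$. Put
$$P=\overline{g^i_t(x)-g^i_t(y^i)},\qquad Q=\overline{g^i_t(x')-g^i_t(y^i)},\qquad M=\bar F_t(x')-\bar F_t(x).$$
Then $M=\bar m\ell+P-Q$. The two players' chances of winning sum to $1$, so at almost every remaining time
$$\dot P=\frac\chi2-\overline{\dot m^i(y^i-x)},\qquad\dot Q=-\frac\chi2+\overline{\dot m^i(x'-y^i)},\qquad\dot M=\chi.$$
Consequently,
$$\frac d{dt}(M^2+4PQ)=2\chi\bar m\ell+4R,\qquad R=\overline{\dot m^i\big(P(x'-y^i)-Q(y^i-x)\big)}.\tag{7}$$

Let $e_I(t)$ be the uniform distance on $I$ between $g_t$ and its affine interpolant. Let $\zeta$ be the slope of that interpolant, which is bounded. If $\zeta\ge0$, then up to $o(1)$ as $n\to\infty$,
$$|P|\le2e_I,\qquad\zeta(y^i-x)\le2e_I,\qquad|Q|\le\zeta\ell+2e_I.$$
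The case $\zeta\le0$ is symmetric. As $e_I=O(\ell)$, in both cases $|PQ|+|R|\le C\ell e_I+o(1)$.

Integrate (7), divide by $x\ell$, sum over $I$, and let $n\to\infty$. The main term becomes $\int2m\dot m/\kappa+O(\ell)$. Thus
$$\Big|\sum_I\frac{(\int_If_t)^2}{x\ell}-\frac{m(t)^2}\kappa\Big|\le C\Big(\ell+\sum_Ie_I(t)+\int_0^t\sum_Ie_I(s)\,ds\Big).$$
The sum $\sum_Ie_I(s)$ is at most the $L^1$ distance between $f_s$ and its averages over the intervals. It therefore tends to zero boundedly as $\ell\to0$, which proves (6).

*Step 3: The density.* Fix $t>0$. Let $Z$ be a zero of $g_t$, and put $k(z)=z(c+\mathbf 1_{z<Z})/Z$. Then
$$\int_1^\lambda kf_t\,\frac{dz}z=\frac{ct+F_t(Z)}Z=m,\qquad\int_1^\lambda k^2\,\frac{dz}z=\kappa.$$
Together with (6), this gives $\int(f_t-mk/\kappa)^2\,dz/z=0$. Hence
$$f_t(z)=\rho\,z\,(c+\mathbf 1_{z<Z}),\qquad\rho=\frac m{\kappa Z}=\frac{2t}{Z^2+\lambda},$$
where the last equality uses $\int f_t=t$. This yields the formulas in (4), and also
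$$g_t(z)=\frac{ct}{Z^2+\lambda}\,|z-Z|\,\big(\lambda\min(z,Z)-\max(z,Z)\big).\tag{8}$$
On the circle obtained by identifying $1$ with $\lambda$, the zero $Z=Z(t)$ is therefore unique, and so it is continuous in $t$.

*Step 4: The motion.* Suppose that $1<Z(t)<\lambda$. Sites with $z_j$ near $1$ are not played at times near $t$, so $\rho$ is locally constant. Thus $Z^2=2t/\rho-\lambda$ on every maximal time interval where $1<Z<\lambda$. Such an interval has the form $(s,\lambda s)$, unless it is cut off at time $1$.

The other times contain no interval. On such an interval we would have $f_t=2tz/(\lambda^2-1)$, so mass would accumulate where $g_t>0$. Hence the intervals $(s,\lambda s)$ abut, and $Z$ is a sawtooth. ∎

**Lemma 2.** *The following hold uniformly over paired paths and times as $n\to\infty$.*

*(a) For every $\gamma>0$ there is $c_\gamma>0$ such that, for large $n$, any site at distance at least $\gamma n$ from a best reply of either player has slack at least $c_\gamma t$ for both players. In particular, all best replies at a given time are within $o(n)$ of each other.*

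*(b) Suppose that a player's position, lifted to $\mathbb Z$, is nondecreasing with jumps of size $o(n)$. If it is $j$ at time $s$ and $k\le j+3n$ at time $t\ge s$, then $m^i(t)/m^i(s)=(1+o(1))\hat z_k/\hat z_j$.*

*Proof.* Rescale so that $t=1$, and apply Proposition 1 to a sequence of counterexamples. Part (a) follows from (8).

For (b), equation (8) shows that the position tracks $Z$ on the circle, uniformly away from time $0$. A sawtooth makes infinitely many turns near time $0$, so $s$ stays bounded away from $0$. In the limit $m=\kappa\rho Z$, where $\rho$ is constant within a cycle and is multiplied by $\lambda$ at each reset. So $m$ is proportional to the lift of $Z$. ∎

## 5 Identical Agents

In this section we study the symmetric solutions of (3), which satisfy $\dot Y=A\pi(Y)$. We show that for almost every initial value, all their scaling limits are locked.

**Lemma 3.** *For almost every $Y(0)\in\mathbb R^n$, every scaling limit on $[0,\infty)$ is a paired path with $X^1=X^2$.*

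*Proof.* The divergence of the vector field is $\Gamma(\pi(Y))$, where
$$\Gamma(\nu)=\sum_j\nu_jA_{jj}-\nu^{\mathsf T}A\nu=\frac14\sum_{j,k}\nu_j\nu_k|a_j-a_k|.$$
This is nonnegative, and it vanishes only when $\nu$ is a point mass.

By time $S$, the flow carries a fixed ball into a ball of radius $O(1+S)$. By Liouville's formula, the initial values in the fixed ball with $\int_0^S\Gamma\ge\sqrt S$ have measure $O((1+S)^ne^{-\sqrt S})$. The constants here may depend on $n$ and on the ball. Borel–Cantelli gives $\int_0^S\Gamma=o(S)$ for almost every initial value.

Since $\frac d{ds}\log\sum_je^{Y_j}=\pi^{\mathsf T}A\pi$, every scaling limit $X^1=X^2=X$ then satisfies $m=\sum_jA_{jj}X_j$. On the other hand, $\dot m=\dot X^{\mathsf T}A\dot X$ almost everywhere. So $\Gamma(\dot X)=0$ almost everywhere. ∎

**Lemma 4.** *For large $n$, every paired path on $[0,\infty)$ with $X^1=X^2$ is locked.*

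*Proof.* By Lemma 2(a), the best replies at a time $t$ lie in a short arc, and only they are played near $t$. While $l$ is played, $\dot h_j=2(A_{ll}-A_{jl})$. By (1), this is positive if $j$ is behind $l$ in the arc, and negative if $j$ is ahead of $l$.

Suppose that there are several best replies, and let $j$ be the rearmost. Its slack becomes and stays positive once another site is played. So just after $t$ it can be played only on an initial interval. On such an interval the slacks of the other best replies would become negative. Hence $j$ is not played.

Repeating this argument shows that the foremost best reply is played just after $t$. Reversing time shows that the rearmost is played just before $t$. The position is thus a step function that moves forward by jumps of size $o(n)$. It suffices to show that it skips no site.

Lift the position to $\mathbb Z$, and let $t_j$ be the time at which it crosses edge $j$. Put
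$$m_j=m(t_j),\qquad\mu_j=a_j(t_j-t_{j-1}),\qquad W_j=\sum_{k\ge0}\mu_{j-kn}.$$
Let $h_j$ now denote the slack of site $j$ at time $t_j$. This equals its slack at time $t_{j-1}$, and $h_j\mu_j=0$. Equation (2) reads
$$h_{j+1}=r_jh_j+2\epsilon z_jm_j-r_jW_j-W_{j+1-n}.\tag{9}$$

*Claim: $h_j=0$ for all $j$.* Put
$$\hat h^k_j=\hat z_jh_{j-kn},\qquad\hat\mu^k_j=\hat z_j\mu_{j-kn},\qquad G^k_j=\hat h^k_j-\hat h^{k+1}_j.$$
Subtracting instances of (9) that are one turn apart gives
$$G^k_{j+1}-G^k_j=\Delta^k_j-\hat\mu^k_j-\hat\mu^{k+1}_{j+1},\qquad\Delta^k_j=2\epsilon z_j\hat z_{j+1}\big(m_{j-kn}-m_{j-(k+1)n}\big).\tag{10}$$
Lemma 2(b) and the inequality $z_{j+1}\le(1+o(1))z_j$ give $0\le\Delta^1_{j+1}\le\Delta^0_j$.

Suppose that $h_x>0$, and let $b>x$ be the first index with $\mu_b>0$. Summing (10) with $k=0$ over $x\le j<b$ gives
$$\hat h^0_x\le\hat h^1_x+S-\sum_{j=x}^{b-1}\Delta^0_j,\qquad\text{where}\quad S=\sum_{j=x+1}^b\hat\mu^1_j.$$
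If $S>0$, let $y$ be the first index that contributes to $S$. Then $G^1_y\le0$, and summing (10) with $k=1$ over $y\le j\le b$ gives $S\le\sum_{j=y}^b\Delta^1_j+\hat h^2_{b+1}$. So, whether or not $S>0$,
$$\hat h^0_x\le\hat h^1_x+\hat h^2_{b+1}.$$
As $b-x=o(n)$, the finite number $\Theta=\sup_jh_j/m_j$ satisfies $\Theta\le(\alpha+\alpha^2+o(1))\Theta$. Since $\alpha+\alpha^2\le3/4$, the claim follows.

By (9), the numbers $w_j=W_j/(2\epsilon m_j)$ are now bounded and satisfy $w_j+\alpha w_{j+1-n}=z_j+o(1)$. Hence $w_j=w^*_j+o(1)$, where $w^*_j=\sum_{k\ge0}(-\alpha)^kz_{j+k}$ is periodic. Grouping its terms in pairs gives $w^*_j\ge1-\alpha-o(1)$. Therefore
$$\mu_j=W_j-W_{j-n}=2\epsilon m_j\big((1-\alpha)w^*_j+o(1)\big)>0.\qquad∎$$

## 6 Independent Agents

We now allow the two histories to differ. The central fact is that a margin that has always been positive cannot be small.

### 6.1 A Uniform Margin

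**Proposition 2.** *There is $c_0>0$ such that, for large $n$, every locked path on $[0,1]$ is paired, has piecewise constant positions on $(0,1]$, and satisfies $\sigma(U(t))\ge c_0\epsilon t$ for all $t$.*

*Proof.* *Step 1: The players move forward.* If $k$ is a best reply of the opponent at time $t$, then the best replies of player $i$ lie in $\{k-1,k,k+1\}$. By (1), $A_{jk}$ is strictly increasing in $j$ on this set. Near $t$, the opponent plays only sites that are best replies at $t$. So the foremost best reply of player $i$ is the unique one just after $t$, and the rearmost is the unique one just before $t$.

The path is therefore paired, and each position is a step function that advances by one or two sites at a time. Lift the positions to $\mathbb Z$ so that $|J^1-J^2|\le1$. Let $t^i_j$ be the time at which player $i$ crosses edge $j$, or $\infty$ if this does not happen before time $1$. The lock gives $t^{-i}_{j-1}<t^i_j$ whenever $t^i_j$ is finite.

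*Step 2: A recurrence from one turn to the next.* In the turn corresponding to the lifted edge $j$, the load $\varphi^i_j$ grows only between times $t^{-i}_{j-1}$ and $t^{-i}_{j+1}$. Let $\check\varphi^i_j$ be its value after the preceding turn. Define a unit and a *threshold* by
$$u_j=\frac{\epsilon\lambda}\kappa\,m^1(t^1_{j-n}),\qquad s^i_j=2\kappa z_j-\frac{\check\varphi^i_j}{u_j}.$$
They are defined for all $j\le j^*$, where $j^*$ is $\lfloor n/2\rfloor$ sites ahead of the final position of player 1. By Lemma 2(b), whenever the positions are within $\gamma n$ of $j$,
$$2\epsilon z_jm^i-\check\varphi^i_j=u_j\big(s^i_j+O(\gamma)+o(1)\big).\tag{11}$$

For edges that both players have passed, define in units of $u_j$:

- $p^i_j$, the growth of $\varphi^i_j$ during $[t^{-i}_{j-1},t^i_j]$;
- $q^i_j$, its growth during $[t^i_j,t^{-i}_{j+1}]$;
- $d^i_j$, the slack of site $j$ at time $t^i_j$, which equals its slack at time $t^i_{j-1}$.

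Note that $d^i_j=0$ unless player $i$ skips site $j$. All these quantities, and the thresholds, are bounded by (2) and (5). The following relations hold up to errors that are uniformly $o(1)$ as $n\to\infty$.

**(R1)** $p^i_j=s^i_j+d^i_j-d^i_{j+1}$.

This is (2) at time $t^i_j$.

**(R2)** $\lambda s^i_{j+n}=(\lambda+1)z_j-D^i_j$, where $D^i_j=q^i_j+d^i_j-d^i_{j+1}$.

Indeed, $\check\varphi^i_{j+n}=\check\varphi^i_j+u_j(p^i_j+q^i_j)$ and $u_{j+n}=(\lambda+o(1))u_j$. Now use (R1) and $2\kappa(\lambda-1)=\lambda+1$.

**(R3)** $0\le q^i_j\le p^{-i}_{j+1}$. The second inequality is an equality if $j\not\equiv-2,-1\pmod n$. It is also an equality if $j\equiv-1$ and $d^i_{j+1}>0$.

The two loads grow during the same time interval, so we compare their rates. A load on an edge $j\not\equiv-1$ grows at rate $a_{j+1}$. A load on edge $-1$ grows at rate $\alpha$ or $1$, according to whether the opponent is at site $-1$ or site $0$. If player $i$ skips site $0$, the opponent is at site $0$ throughout the interval.

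**(R4)** If $d^i_j>0$, then $d^i_{j\pm1}=d^{-i}_j=0$ and $2d^i_j\le s^i_{j-1}-s^i_j$.

Here player $i$ jumps from $j-1$ to $j+1$ while the opponent is at $j$. The opponent's time at $j$ contributes to the loads of both edges, so $p^i_{j-1}\ge p^i_j$. Now apply (R1).

These relations keep the thresholds away from zero. We defer the calculation to Appendix A.

**Lemma 5.** *For large $n$, $s^i_j\ge1/20$ for both $i$ and all $j\le j^*$.*

*Step 3: From thresholds to the margin.* Fix $t<1$ and a small constant $\gamma$. By Lemma 2(a), it suffices to consider sites within $\gamma n$ of the current positions. Let $\tau\le t$ be any time at which the positions are in this range, up to a bounded number of sites.

Until time $t^{-i}_{j-2}$, the load of edge $j-1$ equals $\check\varphi^i_{j-1}$. By (2), (11) and Lemma 5, the slack of site $j$ is then at least $c_1\epsilon t$ for a constant $c_1>0$. Slacks are Lipschitz in time, so
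$$h^i_j(\tau)\ge c_1\epsilon t-C(\tau-t^{-i}_{j-2})^+.\tag{12}$$

By (12), after a player arrives at a site, the opponent needs time at least $c_1\epsilon t/C$ to get ahead of it. By (5), each stay at a site lasts $O(\epsilon t)$. So if $t^i_k<t$, player $i$ is level with or ahead of the opponent for at least a constant fraction of $[t^i_k,t]$. This fraction does not depend on $\gamma$.

By (1), the slack $h^i_k$ grows at rate at least $\alpha-O(\gamma)$ during that fraction, and at rate at least $-O(\gamma)$ otherwise. For small enough $\gamma$ there is thus $c_2>0$ with
$$h^i_k(t)\ge c_2(t-t^i_k)^+.\tag{13}$$

Finally, take $k\le j-2$ and put $x=(t-t^{-i}_k)^+$. Since $t^{-i}_k\le t^{-i}_{j-2}$, inequalities (12) and (13) give
$$h^i_j(t)+h^{-i}_k(t)\ge(c_1\epsilon t-Cx)^++c_2x\ge c_0\epsilon t.$$
The case $t=1$ follows by continuity. ∎

### 6.2 Proofs of Theorems 1 and 2

Choose $n_0$ so that Lemma 4 and Proposition 2 apply. By Proposition 1 and (8), we may also require every paired path to satisfy the continuous-time form of Definition 1 with error $\delta/2$. Here the cumulative utility of player $i$ is $(1-\alpha)m^i$. Fix $n\ge n_0$, and put $\sigma_*=c_0\epsilon$.

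Suppose that the counts of a sequence of plays, rescaled by $T$, converge to a locked path. The positions of that path are piecewise constant, so the actual bids agree with them in all but $o(T)$ rounds. The plays then eventually follow a sawtooth up to $\delta$. It is therefore enough to show that the limiting paths are locked.

*Proof (Theorem 1).* Let $\theta$ be outside the null set of Lemma 3. By Lemmas 3 and 4 and Proposition 2, the symmetric solution starting at $\theta$ satisfies
$$\liminf_{s\to\infty}\sigma(Y(s),Y(s))/s\ge\sigma_*.$$
Choose $s_0>0$ so that this ratio exceeds $3\sigma_*/4$ for all $s\ge s_0$.

We claim that every solution of (3) whose parameters $(Y^1(0),Y^2(0),\beta)$ are close enough to $(\theta,\theta,1)$ satisfies
$$\sigma\big(Y^1(s),Y^2(s)/\beta\big)>\sigma_*s/2\qquad\text{for all }s\ge s_0.\tag{14}$$
Otherwise, take violating parameters that tend to $(\theta,\theta,1)$. By continuous dependence, the first times of violation tend to infinity. Rescaling by these times, Lemma 1 gives a path with $\sigma(U(t))\ge\sigma_*t/2$ on $(0,1]$ and equality at $t=1$. This path is locked, which contradicts Proposition 2. The claim follows, and it defines $r$.

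Now run the agents with such parameters. We claim that for large $T$, on $\mathcal G_T$,
$$\sigma(Y^1_t/\eta_1,Y^2_t/\eta_2)>\sigma_*t/3\qquad\text{for }s_0/\eta\le t\le T.$$
Otherwise, by (14) and Lemma 1(a), the first violating rounds $t_T$ satisfy $\eta t_T\to\infty$. Lemma 1(b) then gives a locked path with $\sigma(U(1))=\sigma_*/3$, again a contradiction. So every scaling limit at the horizon $T$ is locked. ∎

*Proof (Theorem 2).* Suppose that the theorem fails for every $K$. By Lemma 1, for each $K$ we can choose a violating play with $T\ge K$ whose rescaled counts are within $1/K$ of a path. A subsequential limit as $K\to\infty$ is a path with positive margin on $(0,\delta]$.

Suppose that its margin first vanishes at a time $t^*\le1$. Proposition 2, after rescaling, gives $\sigma(U(t))\ge\sigma_*t$ for all $t<t^*$, which contradicts continuity. So the path is locked, and the chosen plays follow a sawtooth up to $\delta$ for large $K$. This contradicts their choice. ∎

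## 7 General Values

*Proof (Theorem 3).* Suppose that $\Pi_\epsilon$ converges weakly to the predicted distribution.

*Case I: $v>w$.* Every bid in the support of the high agent under $\Pi_\epsilon$ is a best reply to the low agent's marginal. Indeed, for each $\delta>0$, Hedge plays any other bid with vanishing probability after round $\delta T$.

Choose such bids $x_\epsilon\to w/4$. The low agent's limiting distribution function is
$$G(y)=1-\frac wv+\frac wv\cdot\frac y{w-y}\qquad(0\le y\le w/2),$$
which has no atom at any $y>0$. So the utility of $x_\epsilon$ tends to
$$\Big(v-\frac w4\Big)\frac{1+G(w/4)}2=v-\frac w2-\frac w{12}\Big(1-\frac wv\Big).$$
Bids tending to $w/2$ have limiting utility $v-w/2$, which is larger. This is a contradiction.

*Case II: $v=w$.* Normalize the values to $1$. In each round, the logarithm of Hedge's total weight grows by $\eta$ times its expected utility, plus $O(\eta^2)$. Hence each agent's utility under $\Pi_\epsilon$ equals that of its best fixed bid, which tends to $1/2$.

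However, the sum of the two utilities at bids $(x,y)$ is the continuous function $(1-\max(x,y))+(1-\min(x,y))/2$. Its expectation tends to $\frac32\ln2>1$, a contradiction. ∎

## References

1. M. Ş. Ahunbay, W. Zheng, T. Lin. Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108, 2026.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
3. M. Benaïm, J. Hofbauer, E. Hopkins. Learning in games with unstable equilibria. *Journal of Economic Theory*, 2009.
4. M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 2005.
5. O. Biggar, C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.
6. M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
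7. T. Cason, D. Friedman, E. Hopkins. An experimental investigation of price dispersion and cycles. *Journal of Political Economy*, 2021.
8. Y. K. Cheung, G. Piliouras. Chaos, extremism and optimism: Volume analysis of learning in games. *NeurIPS*, 2020.
9. X. Deng, X. Hu, T. Lin, W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. *WWW*, 2022.
10. B. Edelman, M. Ostrovsky. Strategic bidder behavior in sponsored search auctions. *Decision Support Systems*, 2007.
11. A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.
12. E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
13. J. Hofbauer, S. Sorin, Y. Viossat. Time average replicator and best-reply dynamics. *Mathematics of Operations Research*, 2009.
14. E. Hopkins, R. Seymour. The stability of price dispersion under seller and consumer learning. *International Economic Review*, 2002.
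15. Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. *WWW*, 2022. arXiv:2110.11855.
16. R. Lahkar. The dynamic instability of dispersed price equilibria. *Journal of Economic Theory*, 2011.
17. H. Varian. A model of sales. *American Economic Review*, 1980.

## Appendix A: Bounds on the Thresholds

*Proof (Lemma 5).* We omit errors that are uniformly $o(1)$. Suppose that $n$-periodic sequences $L,V,S$ satisfy
$$L_j\le s^i_j\le V_j,\qquad s^1_j+s^2_j\ge S_j\qquad(j\le j^*).\tag{15}$$
Put
$$E_j=\frac{(V_{j-1}-L_j)^+}2,\qquad P_j=\max\Big(V_j,\frac{V_{j-1}+V_j}2\Big),\qquad\Lambda_j=\min(L_j,L_{j+1}).$$
By (R1) and (R4), we have $d^i_j\le E_j$ and $(s^i_j+\Lambda_j)/2\le p^i_j\le P_j$. At most one of $d^1_j,d^2_j$ is positive. So (R3) gives
$$D^i_j\le P_{j+1}+E_j,\qquad D^1_j+D^2_j\le2P_{j+1}+E_j.\tag{16}$$

For lower bounds, we distinguish whether $d^i_{j+1}$ is zero. If it is positive, then $-2d^i_{j+1}\ge s^i_{j+1}-V_j$ by (R4). Using (R3) again, we obtain
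$$2D^i_j\ge\begin{cases}\min(L_{j+1},\,S_{j+1}-V_j)+\Lambda_{j+1},&j\not\equiv-2,-1,\\ -2E_{-1},&j\equiv-2,\\ \min(0,\,S_0-V_{-1}+\Lambda_0),&j\equiv-1.\end{cases}\tag{17}$$

Let $\omega_j=\frac{3\lambda}{32}\cdot\frac{z_j-1}{\lambda-1}$. For $\rho\ge0$, take
$$L_j=z_j-10(\omega_j+\rho),\qquad V_j=z_j+9(\omega_j+\rho),\qquad S_j=2z_j-15(\omega_j+\rho),$$
with three exceptions:
$$L_{-1}=\frac\lambda2-10\rho,\qquad L_0=\frac1{16}-10\rho,\qquad S_0=1-15\rho.$$
In particular,
$$V_{-2}=V_{-1}=\tfrac{59}{32}\lambda+9\rho,\qquad S_{-1}=\tfrac{19}{32}\lambda-15\rho,\qquad E_{-1}=\tfrac{43}{64}\lambda+9.5\rho.$$

The thresholds are bounded, so there is a least $\rho\ge0$ for which (15) holds. We show that (15) also holds with $\frac{17}{18}\rho+o(1)$ in place of $\rho$. Fix $j\le j^*-n$. Write $s'$ for either threshold at edge $j+n$, and $S'$ for the sum of the two. In each case we combine (R2), (16), (17) and $\lambda\ge2$.

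*Case I: $j\not\equiv-2,-1,0$.* Put $\omega=\omega_j+\rho$. Then
$$z_j-17\omega\le D^i_j\le z_j+18.5\omega,\qquad D^1_j+D^2_j\le2z_j+27.5\omega.$$
For $j\equiv-3$ we use here that the exceptional $L_{-1}$ exceeds its regular value. It follows that
$$z_j-9.25\omega\le s'\le z_j+8.5\omega,\qquad S'\ge2z_j-13.75\omega.$$

*Case II: $j\equiv-2$.* The lower bounds on $s'$ and $S'$ are as in Case I. Also,
$$s'\le\lambda+1+\tfrac{43}{64}+4.75\rho\le\tfrac{59}{32}\lambda+4.75\rho.$$

*Case III: $j\equiv-1$.* Here $P_0=\frac{59}{64}\lambda+\frac12+9\rho$. Hence
$$s'\ge\lambda-\tfrac{27}{32}-9.25\rho\ge\tfrac\lambda2-9.25\rho,\qquad S'\ge\lambda-13.75\rho.$$
By (17), $2D^i_j\ge\frac{17}{16}-\frac{59}{32}\lambda-34\rho$. Therefore
$$s'\le\lambda+\tfrac{123}{64}-\tfrac{17}{32\lambda}+8.5\rho\le\tfrac{59}{32}\lambda+8.5\rho.$$
The last inequality holds at $\lambda=2$, and its right side grows faster in $\lambda$ than its left side.

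*Case IV: $j\equiv0$.* The upper bound on $s'$ is as in Case I. Since $P_1=1+9\rho$ and $E_0\le\frac{59}{64}\lambda+9.5\rho$,
$$s'\ge\tfrac5{64}-9.25\rho,\qquad S'\ge\tfrac{69}{64}-13.75\rho.$$

In all four cases (15) holds with $\frac{17}{18}\rho+o(1)$. By minimality, $\rho=o(1)$. At $\rho=0$ every $L_j$ is at least $1/16$. So all thresholds are at least $1/16-o(1)$, which exceeds $1/20$ for large $n$. ∎
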